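# On the Advantage of Vector Linear Codes in Generalized Swirl Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector linear network coding (LNC) was first shown to outperform scalar LNC for multicast on the Swirl Network, over alphabets whose size exceeds a Mersenne prime by one. This paper asks whether the Mersenne primes are essential. We consider the generalized Swirl Networks with source dimension $\omega$ and constant out-degree $d$, over an alphabet of prime power size $n\ge3$. We prove that some such network with $\omega\ge n^2$ is vector linearly solvable but not scalar linearly solvable at alphabet size $n$ *if and only if* $n-1$ is a Mersenne prime no smaller than $2^{13}-1$. In that case the largest vector linearly solvable $d$ lies between $\lfloor\sqrt n/39\rfloor$ and $\sqrt{n/2}$. When $n-1$ is composite and $\omega\ge n^4$, even nonlinear codes solve no more of these networks than scalar linear codes do. It follows that an infinite family of examples proposed by Sun *et al.* fails for large $\omega$. The converse results use the classification of finite simple groups.

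**Index Terms.** Vector network coding, multicast networks, Swirl Network, Mersenne prime, permutation group.

## I. Introduction

A data unit from an alphabet of size $n=q^L$ can be read as an element of GF($n$) or as a vector of length $L$ over GF($q$). Scalar LNC multiplies data units by field elements, whereas vector LNC multiplies them by arbitrary $L\times L$ matrices. Ebrahimi and Fragouli [2] conjectured that the extra freedom can reduce the alphabet size that a multicast network requires.

Sun, Yang, Long, Yin and Li [1] confirmed this by means of the networks $\mathcal N_{\omega,\mathbf d}$ of [3], [4]. They observed that the Swirl Network, which is the case $\mathbf d=(2,\dots,2)$, has scalar solutions over GF($2^4$) and GF($2^9$). The direct sum of these is a solution over GF(2)$^{13}$. For large $\omega$ there is no scalar solution over GF($2^{13}$), because $2^{13}-1$ is prime. Only finitely many Mersenne primes are known, so [1] went on to propose instances with larger out-degrees for infinitely many alphabet sizes.

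Later work moved to other topologies. Etzion and Wachter-Zeh [5] obtained large gaps between the two kinds of codes on generalized combination networks. Cai *et al.* [6] bounded the gap on minimal combination networks, and Zhou and Fu [7] found a family with no gap for network MDS codes. The scalar solvability of $\mathcal N_{\omega,\mathbf d}$ is completely known [4]. For vector codes, the only converse results specific to this class that we know of are the computer-aided ones in [1], which treat the Swirl Network over GF(2)$^L$ for $L\le3$ and $L=5$.

This paper studies the following question.

- For which alphabet sizes does vector LNC beat scalar LNC on these networks? Are the Mersenne primes an artifact of the first example?

We answer it for constant $\mathbf d=(d,\dots,d)$, prime powers $n\ge3$, and large source dimension.

- If $n-1$ is composite, scalar linear codes are optimal among vector linear codes when $\omega\ge n^2$, and among *all* codes when $\omega\ge n^4$ (Theorem 10).
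- If $n-1$ is a Mersenne prime no smaller than $2^{13}-1$ and $\omega\ge n^2$, scalar codes fail already at $d=2$. Vector codes reach $d$ of order $\sqrt n$, and no further (Theorem 12).
- For the remaining sizes $n=3,4,8,32,128$, there is no vector linear solution when $\omega\ge n^2$ (Proposition 11).

In this regime, therefore, vector LNC wins at infinitely many alphabet sizes *if and only if there are infinitely many Mersenne primes*. These results contradict Proposition 9 of [1], and we locate the error in Section IV. The first construction of [1], and hence its proof of the conjecture in [2], is unaffected.

Our method extracts a permutation group from an arbitrary solution. This step is a noncommutative counterpart of the stabilizer argument in [4]. For nonlinear codes it also uses the known link between multicast and orthogonal Latin squares [8]. The resulting condition resembles the exceptionality of Fried, Guralnick and Saxl [9], without their normality assumption. We analyze it by the strategy that Liebeck [10] used for affine groups of rank three.

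Section II fixes notation. Section III develops the converse and treats composite $n-1$. Section IV treats prime $n-1$, and Section V is a summary. The analysis of irreducible matrix groups is in the Appendix.

## II. Preliminaries

### A. Codes and Solutions

A multicast network is a finite acyclic multigraph with one source, which generates $\omega$ data units, and a set of receivers. A *code* over an alphabet $\Omega$ places on each edge one element of $\Omega$, computed from the data available at the tail of the edge. It is a *solution* if every receiver can recover all $\omega$ source data units.

The code is *vector linear over* GF($q$)$^L$ if $\Omega=\mathrm{GF}(q)^L$ and all edge functions are GF($q$)-linear. It is *scalar linear* if moreover $L=1$. A scalar solution over GF($q^L$) is in particular a vector solution over GF($q$)$^L$.

Throughout, $n=|\Omega|\ge3$ is a prime power, and
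$$\delta(n)=\text{the largest proper divisor of } n-1 .$$
If $n-1$ is composite, then $\delta(n)\ge\sqrt{n-1}$. If $L$ is odd and $a$ is a divisor of $L$ with $1<a<L$, then
$$\delta(2^L)\ge\frac{2^L-1}{2^a-1}>2^{L-a}\ge2^{2L/3}.\tag{1}$$

### B. Generalized Swirl Networks

Let $\omega\ge3$ and $\mathbf d=(d_1,\dots,d_\omega)$ with all $d_j\ge2$. Indices are read modulo $\omega$. In $\mathcal N_{\omega,\mathbf d}$, the source has one edge to each of $u_1,\dots,u_\omega$. Node $v_j$ has one incoming edge from $u_j$ and one from $u_{j+1}$, and its $d_j$ outgoing edges lead to separate relay nodes. Every set of $\omega$ relay nodes that can be reached by $\omega$ edge-disjoint paths from the source feeds a receiver.

We write $\mathcal N_{\omega,d}$ when all $d_j$ equal $d$. The Swirl Network is $\mathcal N_{\omega,2}$. We use the following known results.

**Theorem 1** ([4, Theorem 4]). $\mathcal N_{\omega,\mathbf d}$ is scalar linearly solvable over GF($n$) if and only if some divisor $c$ of $n-1$ satisfies
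$$n\ge c\Big(\sum_j\lceil d_j/c\rceil-\omega+1\Big)+2 .$$

**Corollary 2.** If all $d_j\le\delta(n)$, there is a scalar solution over GF($n$). If $n-1$ is prime and $\omega\ge n-2$, there is none.

*Proof.* For the first claim take $c=\delta(n)$. For the second, the right-hand side is at least $\omega+3$ when $c=1$, and at least $n+1$ when $c=n-1$. ∎

Call a set of invertible matrices *separated* if the difference of any two distinct members is invertible.

**Lemma 3** ([1, Lemma 8], with the sign absorbed into $\Sigma_\omega$). $\mathcal N_{\omega,\mathbf d}$ is vector linearly solvable over GF($q$)$^L$ if and only if there are separated sets $\Sigma_j\subseteq GL_L(q)$ with $|\Sigma_j|=d_j$ such that no product $\pi_\omega\cdots\pi_1$ with $\pi_j\in\Sigma_j$ fixes a nonzero vector.

**Proposition 4** ([1, Proposition 5]). Scalar solutions over GF($q^a$) and GF($q^b$) yield, by direct sum, a vector solution over GF($q$)$^{a+b}$.

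## III. Alphabets over Which Scalar LNC Is Optimal

### A. From Solutions to Permutation Groups

The images of a point under longer and longer products cannot keep growing. A step at which nothing grows produces a group.

**Lemma 5.** Let a group $\Gamma$ act on a finite nonempty set $X$. Let $\Sigma_1,\dots,\Sigma_\omega\subseteq\Gamma$ be nonempty sets such that no product $\pi_\omega\cdots\pi_1$ with $\pi_i\in\Sigma_i$ has a fixed point. If $\omega\ge|X|^2$, then there are an index $j$ and an element $g\in\Gamma$ such that the group $H=\langle\Sigma_j^{-1}\Sigma_j\rangle$ satisfies
$$gx\notin Hx\qquad\text{for all }x\in X.\tag{2}$$
In particular, every $H$-orbit has at most $|X|/2$ elements.

*Proof.* Put $R_0(x)=\{x\}$ and $R_i(x)=\Sigma_iR_{i-1}(x)$. Each $|R_i(x)|$ is nondecreasing in $i$, and $\sum_x|R_i(x)|$ lies between $|X|$ and $|X|^2$. So for some $j$ we have $|R_j(x)|=|R_{j-1}(x)|$ for all $x$. Then $\pi R_{j-1}(x)=R_j(x)$ for every $\pi\in\Sigma_j$, and hence $H$ preserves every $R_{j-1}(x)$.

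Fix $\pi_i\in\Sigma_i$, and set $a=\pi_{j-1}\cdots\pi_1$ and $b=\pi_\omega\cdots\pi_j$. For $h\in H$ we have $hax\in R_{j-1}(x)$, so $bhax\in R_\omega(x)$. Since $x\notin R_\omega(x)$, we get $hax\ne b^{-1}x$. Thus $g=b^{-1}a^{-1}$ satisfies (2). The last claim holds because each orbit is disjoint from its image under $g$. ∎

A set of permutations of $\Omega$ is *sharply transitive* if, for all $x,y\in\Omega$, exactly one member maps $x$ to $y$. A *$d$-system* consists of $d$ sharply transitive sets such that any two permutations from different sets agree at exactly one point. A permutation group on $\Omega$ is *$d$-admissible* if it contains a $d$-system and every orbit of a point stabilizer has length at most $(n-1)/2$.

**Proposition 6.** Let $n=q^L$ and $\omega\ge n^2$, and suppose that $\mathcal N_{\omega,d}$ is vector linearly solvable over GF($q$)$^L$. Then there are $G\le GL_L(q)$ and $g\in GL_L(q)$ such that $G$ contains a separated set of size $d$ and $gv\notin Gv$ for all $v\ne0$. Consequently, a $d$-admissible group of degree $n$ exists.

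*Proof.* Apply Lemma 5 to the sets of Lemma 3, acting on the nonzero vectors. The resulting group $G$ contains the separated set $D=\pi^{-1}\Sigma_j$, where $\pi\in\Sigma_j$.

Consider the group of all maps $v\mapsto hv+c$ with $h\in G$. The stabilizer of $0$ is $G$. The sets $\{v\mapsto hv+c: c\in\mathrm{GF}(q)^L\}$, for $h\in D$, form a $d$-system. ∎

**Proposition 7.** If $\omega\ge n^4$ and $\mathcal N_{\omega,d}$ has any solution over an alphabet $\Omega$ of size $n$, then a $d$-admissible group of degree $n$ exists.

*Proof.* The source encoder must be bijective, so we may regard the symbol $x_j$ sent to $u_j$ as the $j$th message. The $k$th outgoing edge of $v_j$ carries some function $f_{jk}(x_j,x_{j+1})$. For each receiver, the corresponding $\omega$ functions define an injective, hence bijective, map $\Omega^\omega\to\Omega^\omega$.

Consider a receiver served by two edges $k\ne k'$ of $v_j$, by no edge of $v_{j-1}$, and by one arbitrary edge of every other $v_i$. Surjectivity shows that $(f_{jk},f_{jk'})$ is a bijection of $\Omega^2$. The message $x_{j-1}$ reaches this receiver only through $v_{j-2}$, so every function at $v_{j-2}$ is injective in its second argument. The mirror-image receivers give injectivity in the first argument.

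Hence each level set of $f_{jk}$ is the graph of a permutation $x_j\mapsto x_{j+1}$. For fixed $j$, these $dn$ permutations form a $d$-system $\Sigma_j$.

The receivers served by one edge of every $v_j$ show that each product $\pi_\omega\cdots\pi_1$ with $\pi_j\in\Sigma_j$ has exactly one fixed point in $\Omega$. It therefore has none in the set $X$ of ordered pairs of distinct symbols, and Lemma 5 applies. The resulting group $H$ contains the $d$-system $\pi^{-1}\Sigma_j$, so it is transitive. Its orbits on $X$ have size at most $n(n-1)/2$, so the orbits of a point stabilizer have length at most $(n-1)/2$. ∎

### B. A Bound for Admissible Groups

The following lemma is proved in the Appendix.

**Lemma 8.** Let $L\ge3$ be odd and $n=2^L$. Let $G\le GL_L(2)$ be irreducible, with all orbits on vectors of length at most $(n-1)/2$. If $G$ contains a separated set of size $d$, then $d\le\delta(n)$ or $d<\sqrt{n/2}$.

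**Theorem 9.** Let $n\ge3$ be a prime power and $d\ge2$. If a $d$-admissible group $H$ of degree $n$ exists, then $d\le\delta(n)$ or $d<\sqrt{n/2}$.

*Proof.* Fix $o\in\Omega$, and let $D$ consist of the $d$ members of the $d$-system that fix $o$. No two of them agree at any other point. So every orbit of the stabilizer $H_o$ on $\Omega\setminus\{o\}$ has length at least $d$.

If $n$ is odd, this gives $d\le(n-1)/2=\delta(n)$. If $n$ is even, then $n-1$ is odd, so there are at least three such orbits and $d\le(n-1)/3$. This bound equals $\delta(n)$ when $n$ is a power of 4. It remains to treat $n=2^L$ with $L$ odd.

*Suppose that $H$ is imprimitive*, with blocks of size $\beta$, where $1<\beta<n$. The block containing $o$ is $H_o$-invariant, so $d<\beta$.

Let $\Pi$ and $\Pi'$ be different sets of the $d$-system, and fix $\pi'\in\Pi'$. For each block $B$, exactly $\beta$ members $\pi\in\Pi$ satisfy $\pi B=\pi'B$. So there are exactly $n$ such pairs $(\pi,B)$. Each of the $n$ members of $\Pi$ occurs in a pair, because it agrees with $\pi'$ at some point. Hence each occurs exactly once.

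The members of $D$ all fix the block containing $o$. They therefore map any other block to $d$ distinct blocks, none of which contains $o$. Thus $d<n/\beta$. As $L$ is odd, $d<\min(\beta,n/\beta)\le\sqrt{n/2}$.

*Suppose that $H$ is primitive.* By the O'Nan–Scott theorem [11], a primitive group of prime power degree is almost simple, of product action type, or affine.

- A nonabelian simple group that is transitive on $2^L$ points is 2-transitive [12, Corollary 2]. So an almost simple $H$ is not admissible.
- In product action, $\Omega=\Delta^t$ with $t\ge2$ and $|\Delta|=2^{L/t}\ge5$, so $3\le t\le L/3$. The points that differ from $o$ in exactly one coordinate form an $H_o$-invariant set. By (1), $d\le t(2^{L/t}-1)<2^{2L/3}<\delta(n)$.
- In the affine case, $H_o$ is an irreducible subgroup of $GL_L(2)$ and $D$ is separated. Lemma 8 applies. ∎

### C. Optimality of Scalar Codes

**Theorem 10.** Let $n=q^L$ with $n-1$ composite, and let $d\ge2$. For $\omega\ge n^2$, the following are equivalent:

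(a) $d\le\delta(n)$;

(b) $\mathcal N_{\omega,d}$ is scalar linearly solvable over GF($n$);

(c) $\mathcal N_{\omega,d}$ is vector linearly solvable over GF($q$)$^L$.

For $\omega\ge n^4$, they are also equivalent to:

(d) $\mathcal N_{\omega,d}$ has a solution, linear or not, over an alphabet of size $n$.

*Proof.* Corollary 2 gives (a)⇒(b), and (b)⇒(c)⇒(d) is immediate. In the stated ranges of $\omega$, each of (c) and (d) yields a $d$-admissible group, by Propositions 6 and 7. Since $\delta(n)\ge\sqrt{n-1}\ge\sqrt{n/2}$, Theorem 9 gives (a). ∎

## IV. Alphabets with Vector LNC Superior to Scalar LNC

Now let $n-1$ be prime. Then either $n\in\{3,4,8,32,128\}$, or $n=2^L$ for a prime $L\ge13$.

**Proposition 11.** If $n=q^L\in\{3,4,8,32,128\}$, $d\ge2$ and $\omega\ge n^2$, then $\mathcal N_{\omega,d}$ is not vector linearly solvable over GF($q$)$^L$.

*Proof.* For $n\le8$, combine Proposition 6 and Theorem 9. For $n=32$ or $128$ we may assume $q=2$. Suppose that a solution exists, and take $G$ and $g$ from Proposition 6.

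The quotient of two members of the separated set is an element $h\in G$ without eigenvalue 1. Squaring preserves this property, so we may assume that $h$ has odd order. Then GF(2)$^L$ is a direct sum of irreducible $\langle h\rangle$-modules of dimension at least 2.

The numbers $3,7,31,127$ are prime. Hence the dimension patterns $(5)$, $(2,3)$, $(7)$ and $(2,5)$ give $\langle h\rangle$-orbits of length $31$, $21$, $127$ and $93$, respectively. Each exceeds $(n-1)/2$, which is impossible.

The patterns $(4,3)$ and $(2,2,3)$ remain. In both, GF(2)$^7=U\oplus W$ with $\dim U=4$ and $W=\mathrm{GF}(8)$, and $\langle h\rangle=C\times\mathrm{GF}(8)^\times$. Here $C$ has order 3, 5 or 15 and acts freely on $U\setminus\{0\}$. For $c\in C$ define
$$Z_c=\{(u,w): g(u,w)=(cu,w')\text{ for some }w'\in W\},$$
a subspace of dimension at least 3.

If $w$ and $w'$ were both nonzero, then $g(u,w)$ would lie in the $G$-orbit of $(u,w)$. So $Z_c\subseteq U\cup g^{-1}U$, and hence $Z_c$ lies in one of these two 4-dimensional spaces. Since $|C|\ge3$, there are $c\ne c'$ for which $Z_c$ and $Z_{c'}$ lie in the same one. They then share a nonzero vector $v=(u,w)$.

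From $cu=c'u$ we get $u=0$, so both $v$ and $gv$ lie in $W$. But one of $v$ and $gv$ lies in $U$. This forces $v=0$, a contradiction. ∎

**Theorem 12.** Let $n=2^L$, where $n-1$ is prime and $L\ge13$, and let $d\ge2$.

(a) If $\omega\ge n-2$, then $\mathcal N_{\omega,d}$ is not scalar linearly solvable over GF($n$).

(b) If $d\le\sqrt n/39$, then it is vector linearly solvable over GF(2)$^L$ for every $\omega\ge3$.

(c) If $d\ge\sqrt{n/2}$, then it has no vector linear solution over GF(2)$^L$ for $\omega\ge n^2$, and no solution of alphabet size $n$ for $\omega\ge n^4$.

*Proof.* Part (a) is Corollary 2. Part (c) follows from Propositions 6 and 7 and Theorem 9, since $\delta(n)=1$.

For (b), note that $L$ is prime, so $L\not\equiv9\pmod{12}$. Hence one of the five integers from $(L-1)/2$ to $(L+7)/2$ is congruent to 3 modulo 6. Call it $b$. Then $a=L-b$ is even and $a\ge(L-7)/2$. Since $3\mid2^a-1$ and $7\mid2^b-1$,
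$$\min\{\delta(2^a),\delta(2^b)\}\ge\min\Big\{\frac{2^a-1}{3},\frac{2^b-1}{7}\Big\}\ge\frac{2^{(L-7)/2}-1}{3}\ge\frac{\sqrt n}{39}.$$
Apply Corollary 2 and Proposition 4. ∎

Since $\sqrt{2^{13}}/39>2$, Theorem 10, Proposition 11 and Theorem 12 together answer our question.

**Corollary 13.** Let $n\ge3$ be a prime power. There exist $d\ge2$ and $\omega\ge n^2$ such that $\mathcal N_{\omega,d}$ has a vector linear solution of alphabet size $n$ but no scalar linear solution over GF($n$) if and only if $n-1$ is a Mersenne prime no smaller than $2^{13}-1$.

They also settle dimension 7 for the Swirl Network, which was not treated in [1].

**Corollary 14.** For $\omega\ge2^{14}$, the Swirl Network is vector linearly solvable over GF(2)$^L$ if and only if $L\notin\{1,2,3,5,7\}$.

*Proof.* Lemma 3 excludes $L=1$. For $L\ge2$, take $d=2$ in the three results above. ∎

**Remark.** Proposition 9 of [1] asserts that $\mathcal N_{\omega,d}$ is vector linearly solvable over GF(2)$^L$ whenever $L=6l+1\ge19$, $d=\lceil(2^L-1)/22\rceil$ and $\omega\ge484$. No prime below 23 divides $2^L-1$, so this $d$ exceeds both $\delta(n)$ and $\sqrt{n/2}$. By Proposition 6 and Theorem 9, the assertion fails for every such $L$ once $\omega\ge n^2$.

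The proof in [1] uses the matrices $\mathbf B_{jk}=\mathrm{diag}(\mathbf G_1^{7j},\mathbf G_2^{3k})$, with $j\le73$, as a separated set. However, $\mathbf B_{jk}-\mathbf B_{jk'}$ is singular. The same step occurs in the proof of [1, Theorem 10], which uses nonconstant $\mathbf d$ in odd characteristic.

We do not decide the statement of that theorem, but no direct sum can separate vector from scalar codes on $\mathcal N_{\omega,\mathbf d}$ when $n-1$ is composite. Indeed, each summand of a solution is itself a solution, because the receiver matrices split into blocks. Lemma 3, applied to the smallest summand, gives $d_j\le\sqrt n-1<\delta(n)$ for all $j$. Corollary 2 then supplies a scalar solution.

## V. Summary

On generalized Swirl Networks with constant out-degree and $\omega\ge n^2$, vector LNC can outperform scalar LNC at a prime power alphabet size $n\ge3$ exactly when $n-1$ is a Mersenne prime no smaller than $2^{13}-1$. At those sizes, a direct sum of two scalar solutions attains the best out-degree up to an absolute constant factor. When $n-1$ is composite and $\omega\ge n^4$, scalar linear codes are optimal among all codes.

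We have not settled the comparison for $\omega<n^2$ or for nonconstant $\mathbf d$. The exact threshold on $d$ in Theorem 12 also remains open, as does nonlinear solvability at $n=32$ and $n=128$.

## Appendix: Proof of Lemma 8

Suppose that $G$ contains a separated set $D$ of size $d$, where $d>\delta(n)$ and $d\ge2^{(L-1)/2}$. Choose $Q=2^e$ as large as possible such that $G$ acts semilinearly on $V=\mathrm{GF}(2)^L$ over $K=\mathrm{GF}(Q)$. Thus $G\le\Gamma L_m(Q)$ with $L=em$, and both $e$ and $m$ are odd.

Every nonempty $G$-invariant set $Y$ of nonzero vectors has at least $d$ elements. By (1), it satisfies

- **(A1)** $|Y|>\delta(n)$ and $|Y|\ge Q^{(m-1)/2}$;
- **(A2)** $|Y|>Q^{2m/3}$, if $L$ is composite;
- **(A3)** $|Y|>Q^{m-1}$, if $e>1$ and $m>1$.

A Sylow 2-subgroup of $G$ fixes a nonzero vector. So some such $Y$ has at most $|G|_{2'}$ elements, where $|G|_{2'}$ is the odd part of $|G|$. We reach a contradiction in every case.

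### A. Reduction to Almost Simple Groups

First let $m=1$, and put $G_0=G\cap K^\times$. A generator of the cyclic group $G/G_0$ acts on $K^\times/G_0\cong\mathbb Z_z$ as $x\mapsto\alpha x+\gamma$. This permutation is not a single cycle, since $G$ is intransitive on $K^\times$.

For odd $z$, the Hull–Dobell theorem [13] says that it is a single cycle if $\alpha\equiv1$ and $\gamma\not\equiv0$ modulo every prime divisor of $z$. So it has a fixed point modulo some prime $\ell\mid z$. This gives an invariant set of size $(n-1)/\ell\le\delta(n)$, contrary to (A1).

Now let $m\ge3$. By intransitivity, $G$ does not contain $SL_m(Q)$. Aschbacher's theorem [14, Theorem 1.2.1] places $G$ inside a member of one of the classes $\mathcal C_1,\dots,\mathcal C_8$, or in the class $\mathcal S$. Irreducibility excludes $\mathcal C_1$, and the choice of $Q$ excludes the field extension class $\mathcal C_3$. The class $\mathcal C_8$ of classical subgroups is empty, because $m$ is odd and $Q$ is an even nonsquare.

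*Direct sums ($\mathcal C_2$).* Here $G$ permutes $t\ge3$ summands of $V$. If $t=L$, it fixes the sum of their nonzero vectors, contrary to irreducibility. Otherwise $t\le L/3$, and the summands contain $t(2^{L/t}-1)<2^{2L/3}$ nonzero vectors, contrary to (A2).

*Tensor products ($\mathcal C_4$, $\mathcal C_7$).* The nonzero pure tensors form an invariant set. For some factorization $m=m_1m_2$ with $m_1,m_2\ge3$, its size is less than $Q^{m_1+m_2}\le Q^{2m/3}$, contrary to (A2).

*Subfields ($\mathcal C_5$).* Here $G$ preserves the nonzero $K$-multiples of the vectors in GF($Q_0$)$^m$, where $2\le Q_0\le Q^{1/3}$. Their number is
$$(Q-1)\frac{Q_0^m-1}{Q_0-1}<2Q^{1+(m-1)/3}\le Q^{m-1},$$
contrary to (A3).

*Extraspecial normalizers ($\mathcal C_6$).* Here $m=\ell^j$ for a prime $\ell\mid Q-1$, and $|G|$ divides $e(Q-1)\ell^{2j}|Sp_{2j}(\ell)|$. Since $e$ is odd, $7\le\ell<Q$. Thus
$$|G|_{2'}<eQ\,\ell^{2j^2+3j}/8<Q^{m-1},$$
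contrary to (A3). For $m=7$ the last inequality reads $7^5e<8Q^5$. Otherwise it follows from $2j^2+3j+2\le m-1$.

So $G$ lies in $\mathcal S$. This means that $G/(G\cap K^\times)$ is almost simple, with socle $S$ say. Moreover, a quasisimple cover $\hat S\trianglelefteq G$ of $S$ is absolutely irreducible on $K^m$ and cannot be realized over a proper subfield of $K$.

In characteristic 2, a nontrivial self-dual absolutely irreducible module has even dimension (Fong's lemma [15]). Hence *$V$ is not self-dual* as a $K\hat S$-module.

### B. Groups of Lie Type in Characteristic 2

Let $S$ be of Lie type over GF($r$), where $r=2^f$. The groups $Sp_4(2)'$, $G_2(2)'$ and ${}^2F_4(2)'$ are deferred to Part C. We use the standard highest weight theory [14, §5.4], [16].

Non-self-dual modules occur only in types $A_l$ with $l\ge2$, $D_l$ with $l\ge5$ odd, and $E_6$. Let $\tau$ denote the twist of a module by $x\mapsto x^2$, so that $\tau^eV\cong V$. For a twisted group of one of these types, $\tau^fV\cong V^*$. As $e$ is odd, this would give $V\cong\tau^{ef}V\cong V^*$. So $S$ is untwisted. Then $V$ can be realized over GF($r$), and hence $r=Q^t$ for some $t$.

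Let $Y$ be the set of nonzero vectors fixed by some Sylow 2-subgroup of $\hat S$. It is $G$-invariant. The fixed space of such a subgroup is a single line, the highest weight line. So $|Y|=(Q-1)|\hat S:P|$, where the parabolic subgroup $P$ is the stabilizer of that line.

By Steinberg's tensor product theorem, over the algebraic closure $V$ is uniquely of the form $\bigotimes_{i=0}^{f-1}\tau^iW_i$ with each $W_i$ restricted. Since $\tau^eV\cong V$, we have $W_{i+e}\cong W_i$. Let $w_1,\dots,w_s$ be the dimensions of the nontrivial modules among $W_0,\dots,W_{e-1}$. Then $m=(w_1\cdots w_s)^t$, so every $w_i\ge3$.

The group $P$ contains the intersection of the stabilizers of the highest weight lines of these $s$ modules. Their indices are at most $(r^{w_i}-1)/(r-1)$, so $|Y|<Q^{t(w_1+\dots+w_s)}$. A sum of two or more integers, each at least 3, is at most two thirds of their product. Hence (A2) forces $s=t=1$.

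Thus $r=Q$, and up to a twist the highest weight is the sum of the fundamental weights over a set $J$ of nodes. Let $M$ be the size of its Weyl orbit. Then $m\ge M$, with equality for minuscule weights.

If there are $N$ positive roots, a Borel subgroup has index less than $2^lQ^N$, so $|Y|<Q^{N+l+1}$. Now (A1) and the oddness of $m$ give
$$M\le m\le2(N+l)+1.\tag{3}$$

*Type $E_6$.* Here $M\le85$, so $M$ is 27 or 72. The latter weight is self-dual. So $m=27$ and $|Y|=(Q^9-1)(Q^8+Q^4+1)<Q^{18}$, contrary to (A2).

*Type $D_l$.* Since $V$ is not self-dual, $J$ contains a spin node. If $|J|=1$, then $m=2^{l-1}$ is even. Otherwise $M\ge l\,2^{l-1}>2l^2+1$, contrary to (3).

*Type $A_{k-1}$ with $J=\{j\}$.* Here $m=\binom kj$. Since $\hat S\ne SL_m(Q)$, we have $2\le j\le k-2$. So $m$ is composite, and $k\ge6$ because $m$ is odd. The index of $P$ is the number of $j$-dimensional subspaces of $K^k$. Hence $|Y|<2Q^{j(k-j)+1}\le Q^{j(k-j)+2}\le Q^{2m/3}$, contrary to (A2).

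*Type $A_{k-1}$ with $|J|\ge2$.* For $k=3,4$, these modules have the even dimensions 8, 14, 20 and 64 [17]. So $k\ge5$. Now $M$ is a multinomial coefficient with at least three parts, and $M\le k^2+k-1$ by (3). The parts must therefore be $1,1,k-2$ in some order. Then $m\ge k(k-1)+1$, and
$$|Y|=\frac{(Q^k-1)(Q^{k-1}-1)}{Q-1}<Q^{2k-1}\le Q^{(m-1)/2},$$
contrary to (A1).

### C. The Remaining Simple Groups

We have $|G|_{2'}\le(Q-1)|\mathrm{Aut}\,S|_{2'}$. Using (A1) if $e=1$ and (A3) if $e>1$, we obtain
$$2^{(m-1)/2}\le|\mathrm{Aut}\,S|_{2'}.\tag{4}$$

We compare (4) with three known lower bounds on $m$.

- For Lie type in odd characteristic, we use the Landazuri–Seitz bounds [14, Theorem 5.3.9].
- For the alternating group of degree $k\ge25$, we use $m\ge k(k-5)/4$. By [18], this holds for every nontrivial irreducible module except the deleted permutation module, which is self-dual.
- For sporadic groups, we use the minimal degrees in [19].

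The comparison shows that $S$ is $PSL_2(r)$ with $r$ odd, or is among the following groups, for all of which (4) gives $m<140$:

- the alternating groups of degree at most 24;
- the Tits group, and the sporadic groups other than the Monster and the Baby Monster;
- $PSL_3(3)$, $PSL_3(5)$, $PSL_4(3)$, $PSU_3(3)$, $PSU_3(5)$, $PSU_4(3)$, $\Omega_7(3)$ and $G_2(3)$;
- $PSp_4(r)$ for $r=3,5,7,9$, and $PSp_6(3)$, $PSp_6(5)$, $PSp_8(3)$, $PSp_{10}(3)$.

Hiss and Malle [20] list all absolutely irreducible representations of degree at most 250 of these groups and their covers. In characteristic 2, those of odd degree $m>1$ that satisfy (4) are of three kinds:

1. faithful representations of triple covers;
2. the Weil representations of $PSp_6(3)$ and $PSp_{10}(3)$, of degrees 13 and 121;
3. the representations of $M_{23}$ and $M_{24}$ of degree 11 over GF(2).

The first two kinds require $\mathrm{GF}(4)\subseteq K$, which is impossible because $e$ is odd. The third kind consists of the Golay code and cocode modules. On these, both groups have an orbit of length 1288 or 1771, formed by the complementary pairs of dodecads or by the sextets [21]. Both lengths exceed $(2^{11}-1)/2$, contrary to hypothesis.

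Finally, let $S=PSL_2(r)$ with $r$ odd. Its nontrivial irreducible degrees in characteristic 2 lie in $\{(r-1)/2,\ r-1,\ r+1\}$ [20]. So $m=(r-1)/2$ and $r\equiv3\pmod4$. The field of definition is GF(2) if $r\equiv7\pmod8$, and GF(4) otherwise. Hence $Q=2$, and (4) leaves $r\in\{7,23,31,47\}$.

- For $r=7$, the group $S\cong SL_3(2)$ was treated in Part B.
- For $r=31$, we have $d\le|G|_{2'}=465<4681=\delta(2^{15})$.
- For $r=47$, we have $d\le|G|_{2'}=3243<178481=\delta(2^{23})$.

For $r=23$, the outer automorphism interchanges the two modules of degree 11, so $G=S$. Every element whose order is not 23 is conjugate to its inverse. Its eleven eigenvalues are then closed under inversion, so one of them is 1. Consequently, the quotient of any two distinct members of $D$ has order 23.

Translate $D$ so that $1\in D$, and lift its other members to unipotent matrices in $SL_2(23)$. Suppose that two of them, $u$ and $u'$, lie in different Sylow 23-subgroups. In a suitable basis,
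$$u=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad u'=\begin{pmatrix}1&0\\b&1\end{pmatrix},\qquad ab\ne0 .$$
The trace $2-ab$ of $u^{-1}u'$ must be $\pm2$, so $ab=4$. Thus $u'$ determines $u$ within its Sylow subgroup. It follows that $D$ either lies in one Sylow 23-subgroup, or has at most one nonidentity element in each of the 24. Hence $d\le25<89=\delta(2^{11})$, the final contradiction. ∎
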